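# What Is Reading the Updates Worth? A Sharp Factor of Two and Non-Indexability for the Age of Incorrect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor polls symmetric $N$-state Markov sources over erasure channels with a one-slot delay and holds the last sample it received. Each source keeps its state with probability $p\ge 1/N$. We ask whether the scheduler gains anything by looking at the delivered values. For the mean age of incorrect information of Kriouile and Assaad, which restarts at every delivery, it does not. For the original Age of Incorrect Information (AoII), it does.

Under a polling-rate constraint, we show that an explicit policy which ignores the values has less than twice the optimal AoII. The constant two is best possible over the parameters of the model. The bound extends to many users sharing $M$ channels, up to an additive term of order $\sqrt M$ for fixed source parameters.

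We then let $N\to\infty$ with a price per poll of order $N^2$. We find the limiting optimal cost when the channel is reliable or $p\ge1/2$. Finally, we prove that for all large $N$ the problem is not Whittle indexable if $p\le0.38$, whatever the channel, or if $p\le0.55$ and the channel is reliable.

## I. Introduction

Real-time monitoring requires a receiver to stay informed about remote processes with few transmissions. The Age of Information (AoI) [1] measures how old the receiver's knowledge is. The Age of Incorrect Information [2] measures how long that knowledge has been wrong. For a symmetric Markov source, a transmitter that sees the source minimizes the AoII with a threshold policy [2].

Kriouile and Assaad [3] moved the decision to the monitor, which sees a source only by polling it, and described the problem as a trade-off between exploration and exploitation. Their penalty, the MAoII, is the expected time since the *current* estimate was last true. It turns out to be a function of the AoI. This gives threshold policies, indexability and a closed-form Whittle index. It also means that the delivered values play no part in their scheduler.

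The AoII of [2] differs from this penalty in one event. If the source moves while a packet is in flight, the packet is wrong on arrival. The clock of [3] then restarts, whereas the AoII keeps running. The distinction disappears under instantaneous delivery, a case treated for general Markov sources in [4] and [5]. A sufficient condition for indexability in that case is given in [4].

For the one-slot delay, Cosandal, Ulukus and Akar [5], [6] derived the joint belief on the source and the AoII, and observed numerically that belief-dependent policies beat uniform sampling. Their policies are heuristic or learned, and [5] notes that the optimum is not available. To our knowledge, no approximation guarantee is known for this problem, and its indexability has not been decided.

In this paper, we keep the network of [3], let the clock run, and ask how much exploration is worth. Symmetry makes all values look alike, but two equal consecutive samples certify that the first one was correct on arrival. Our contributions are the following.

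- We prove that, under a polling-rate constraint, reading the values improves the average AoII by a factor less than $2$, and that no smaller constant holds for all parameters. For rising-factorial penalties of degree $m$, the sharp constant is $(m+1)!$. One explicit policy attains all these guarantees against the optimum of the full partially observed problem.
- We derive a multi-user scheduler whose AoII is at most twice the optimum plus an explicit additive term.
- We compute the optimal Lagrangian cost as $N\to\infty$, for reliable channels or $p\ge1/2$. On a reliable channel, reading helps at some price in this limit exactly when $p<1/2$.
- We prove non-indexability for large $N$, under an explicit condition on $p$ and the channel. Raising the price of a poll can change the unique optimal action from idling to polling. The index approach of [3] therefore does not extend to the AoII in general.

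## II. System Model

### A. Network description

There are $N_u$ users with independent sources and channels. We omit the user index when possible. The source $X(t)$ has $N\ge2$ states. It stays put with probability $p$ and moves to each other state with probability $r$, where $0<r\le p$. We write
$$q=1-p=(N-1)r,\qquad a=1-r,\qquad \lambda=p-r=a-q.$$

Let $d(t)=1$ if the user is polled in slot $t$. A poll succeeds with probability $\rho\in(0,1]$, independently of everything else, and $s(t)=1$ denotes a success. In that case $\hat X(t+1)=X(t)$ and the AoI becomes $A(t+1)=1$. Otherwise the estimate is kept and the AoI grows by one. Since $p\ge r$, this is also a maximum a posteriori estimate, as used in [5], [6]. We start from $\hat X(0)=X(0)$ and $A(1)=1$.

### B. Penalty function dynamics

Let $Z(t)=\mathbf 1\{X(t)\ne\hat X(t)\}$. The AoII is defined by $\Delta(0)=0$ and
$$\Delta(t+1)=(\Delta(t)+1)Z(t+1).$$
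Given the entire past and $s(t)$,
$$\Pr(Z(t+1)=1)=\begin{cases}q&\text{if }Z(t)=0,\\ a-\lambda s(t)&\text{if }Z(t)=1.\end{cases}\tag{1}$$
In particular, $\Pr(\Delta(t)\ge k)\le a^k$ under every policy.

### C. Metrics evolution

Let $\mathcal F_t$ be the monitor's information when it chooses $d(t)$, and let $\mu(t)=\mathbb E[\Delta(t)\mid\mathcal F_t]$. Define
$$e_j=q\sum_{i=0}^{j-1}\lambda^i=\Big(1-\frac1N\Big)(1-\lambda^j),\qquad b_j=\sum_{i=1}^j(a^i-\lambda^i).$$
Then $b_1=q$, $b_{j+1}=ab_j+e_{j+1}$, and $b_j\uparrow b_\infty=(1-1/N)/r$. The number $b_j$ is the MAoII of [3] at age $j$.

**Lemma 1.** *We have $\Pr(Z(t)=1\mid\mathcal F_t)=e_{A(t)}$. Without a delivery, the pair $(A(t),\mu(t))=(j,\mu)$ moves to $(j+1,a\mu+e_{j+1})$. With a delivery, it moves to*

- *$(1,q)$ if the sample equals $\hat X(t)$, which has probability $1-e_j$;*
- *$(1,q+q\mu/e_j)$ otherwise.*

*Proof.* See Appendix A. ∎

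A matching sample thus returns the monitor to the states $(j,b_j)$ of [3]. A mismatch leaves an excess whose size depends on earlier samples.

## III. Problem Formulation

Policies are causal and may be randomized. A policy is **blind** if it uses its past actions, the channel outcomes and private randomness, but no delivered value. The index policies of [3] are blind.

Under a blind policy, the delivery sequence is independent of the source. By (1), the means $\bar e(t)$ of $Z(t)$ and $\bar\mu(t)$ of $\Delta(t)$, given this sequence, satisfy
$$\bar e(t+1)=q+\lambda(1-s(t))\bar e(t),\qquad \bar\mu(t+1)=(a-\lambda s(t))\bar\mu(t)+\bar e(t+1).\tag{2}$$

For one user and an integer $m\ge1$, let
$$f_m(x)=\frac{x(x+1)\cdots(x+m-1)}{m!},\qquad J_m(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\phi f_m(\Delta(t)).$$
Thus $J_1$ is the average AoII. Let $J_m^*(\alpha)$ be the infimum of $J_m$ subject to
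$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,d(t)\le\alpha,\tag{3}$$
and let $J_m^{\rm bl}(\alpha)$ be the same infimum over blind policies. Their ratio is an adaptivity gap in the sense of stochastic optimization [7].

For the network, at most $M\le N_u$ users may be polled in each slot. We write $J^*$ and $J^{\rm bl}$ for the infima of the long-run average of $\sum_i\mathbb E\Delta_i(t)$ over all policies and over blind policies.

## IV. The Price of Blind Scheduling

### A. Structural results

For $\alpha\in[0,1]$, define $G_0=1$ and
$$G_j=\max\{G_{j-1}-\rho\alpha,\ (1-\rho)G_{j-1}\},\qquad \epsilon=q\sum_{j\ge0}\lambda^jG_j,\qquad \ell=\frac{\epsilon}{q(1-\epsilon)}.$$
Here $\epsilon$ is the least achievable error probability, and $\ell$ is the corresponding mean length of a run of errors.

**Proposition 1.** *Under any policy satisfying (3), for every $k\ge1$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\Delta(t)\ge k)\ge\epsilon\Big(1-\frac{k-1}{\ell}\Big)^+.$$
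*The same holds for each user of a network, and with both limits taken along any sequence of horizons.*

For $\alpha>0$, write $(1-\alpha)/(\rho\alpha)=n-\delta$ with $n\ge1$ an integer and $\delta\in(0,1]$. The blind policy $\phi_\alpha$ idles at ages below $n$, polls with probability $\delta$ at age $n$, and polls at all larger ages. The policy $\phi_0$ never polls.

**Proposition 2.** *The policy $\phi_\alpha$ has polling rate $\alpha$. In steady state, for every $k\ge1$,*
$$\Pr(\Delta\ge k)\le\epsilon\Big(\frac{a\ell}{1+a\ell}\Big)^{k-1}.$$

Both proofs are in Appendix B. Age thresholds are known to be optimal for monotone functions of the AoI [8], and Proposition 1 is a relative of the AoI lower bound in [9]. Proposition 2 is a property of the "new better than used in expectation" type [10] for runs of errors. It controls the part of the AoII that survives a delivery.

### B. One user

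**Theorem 1.** *For all $N$, $p\ge r$, $\rho$, $\alpha$ and $m$,*
$$\frac{\epsilon(1+\ell)^m}{(m+1)!}\le J_m^*(\alpha)\le J_m^{\rm bl}(\alpha)\le J_m(\phi_\alpha)\le\epsilon(1+a\ell)^m.$$
*In particular, $J_1(\phi_\alpha)<2J_1^*(\alpha)$. Moreover,*
$$\sup_{N,p,\rho,\alpha}\frac{J_m^{\rm bl}(\alpha)}{J_m^*(\alpha)}=(m+1)!.$$
*The supremum is approached with $\rho=1$ by letting $N\to\infty$, then $\alpha\to0$, then $p\to0$.*

*Proof.* See Appendix C. ∎

The extremal policies use **confirmation bursts**. On a reliable channel, such a burst polls in consecutive slots until two consecutive samples of the burst agree. Its length is one plus a geometric variable of mean $1/p$, and the AoII is zero in its last slot.

### C. Several users

Let $\Psi_i(\alpha)=\epsilon_i(\alpha)(1+\ell_i(\alpha))$. Each $G_j$ is convex in $\alpha$ by induction, so $\Psi_i$ is convex and continuous. The following scheduler uses virtual processes, a device we borrow from [11].

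**Algorithm 1 (blind).**

1. Choose $\alpha_i\in[0,1]$ minimizing $\sum_i\Psi_i(\alpha_i)$ subject to $\sum_i\alpha_i\le M$.
2. Run independent virtual copies of the policies $\phi_{\alpha_i}$. For $\alpha_i>0$, draw the initial virtual age from its stationary law.
3. In each slot, serve as many virtual requests as possible, up to $M$. Update the virtual ages with the true channel outcome for a served request, and with a simulated outcome for an unserved one.

**Theorem 2.** *The total average AoII of Algorithm 1 is at most*
$$2J^*+\frac{\sqrt M}{\min_i r_i^2}.$$
*If the users belong to a fixed finite set of classes, this is $(2+O(N_u^{-1/2}))J^*$. Conversely, for every $\eta>0$, there are a single class and an integer $n$ such that $J^{\rm bl}\ge(2-\eta)J^*$ whenever $N_u=nM$.*

*Proof.* See Appendix C. ∎

## V. Lagrangian Relaxation and Whittle's Index

### A. Relaxed problem

One might hope to recover the missing factor with a Whittle index [12] for the state $(j,\mu)$. Relaxing the channel constraint leaves one user with cost $\Delta(t)+Wd(t)$, where $W\ge0$ is the price of a poll. Let $\theta$ be the optimal average cost, and $\theta^{\rm bl}$ the optimum over blind policies.

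The state space is $\{(j,\mu):j\ge1,\ \mu\ge b_j\}$. With $\mu^+=a\mu+e_{j+1}$ and the normalization $V(1,q)=0$, the Bellman equation is
$$\theta+V(j,\mu)=\mu+\min\Big\{V(j+1,\mu^+),\ \ W+(1-\rho)V(j+1,\mu^+)+\rho e_jV\Big(1,q+\frac{q\mu}{e_j}\Big)\Big\}.\tag{4}$$

**Lemma 2.** *Equation (4) has a solution in which each $V(j,\cdot)$ is concave, nondecreasing and $1/r$-Lipschitz, and*
$$-r^{-2}\le V(j,\mu)\le c(1+W+\mu),$$
*where $c$ depends only on $p$ and $\rho$. If $\theta<b_\infty$, it is the only normalized solution that is bounded below and is $O(1+\mu)$.*

*Proof.* See Appendix D. ∎

**Definition 1.** An action is optimal at a state if it attains the minimum in (4). The problem is *indexable* if the set of states at which idling is optimal is nondecreasing in $W$.

At the prices used below, $\theta<b_\infty$ for large $N$, so the optimal actions are unambiguous.

### B. Structural results for large alphabets

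For $0<\vartheta<1$ and $0\le x<1$, let
$$F_\vartheta(x)=\int_0^x\frac{\vartheta-u}{1-u}\,du=x+(1-\vartheta)\ln(1-x).$$
Differentiation shows that $F_\vartheta(y)-F_\vartheta(qy)$ has a unique maximizer $y_\vartheta\in(0,\vartheta)$, given by
$$(1-y_\vartheta)(1-qy_\vartheta)=1-\vartheta.$$
Define
$$\omega_S(\vartheta)=F_\vartheta(y_\vartheta)-F_\vartheta(qy_\vartheta),\qquad \omega_B(\vartheta)=\frac p{1+p}F_\vartheta(\vartheta).$$
The subscripts stand for single updates and bursts. These functions are increasing bijections from $(0,1)$ onto $(0,p)$ and $(0,p/(1+p))$, respectively. Let $\vartheta_S$ and $\vartheta_B$ be their inverses, with $\vartheta_B(\omega)=1$ for $\omega\ge p/(1+p)$.

**Theorem 3.** *Fix $p\in(0,1)$, $\rho\in(0,1]$ and $\omega\in(0,p)$. Let $N\to\infty$ with $W=\rho\omega/r^2$.*

1. *We have $r\theta^{\rm bl}\to\vartheta_S(\omega)$, and an age threshold attains this limit.*
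2. *If $p\ge1/2$, then also $r\theta\to\vartheta_S(\omega)$.*
3. *If $p<1/2$ and $\rho=1$, then $r\theta\to\min\{\vartheta_S(\omega),\vartheta_B(\omega)\}$. There is a critical value $\omega_c\in(0,p)$ such that $\vartheta_B(\omega)<\vartheta_S(\omega)$ exactly when $\omega<\omega_c$. In that range, the limit is attained by alternating a fixed idle period with a confirmation burst.*

*Proof.* See Appendix E. ∎

### C. Failure of indexability

A burst costs more than a single update and removes more AoII, so it is best started later. A higher price can make the monitor give up bursts in favor of single updates, and hence poll *earlier*.

**Theorem 4.** *Fix $p\in(0,1)$ and $\rho\in(0,1]$ such that*
$$q\Big(1+\frac q{1-\rho q}\Big)^2>1+q.\tag{5}$$
*For every sufficiently large $N$, there are prices $W<W'$ and a state $(j,b_j)$ at which idling is the only optimal action under $W$, while polling is the only optimal action under $W'$. Hence the problem is not indexable.*

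*Proof.* See Appendix F. ∎

Condition (5) holds for every $\rho$ if $p\le(3-\sqrt5)/2\approx0.382$. For $\rho=1$ it reads $q^3-q^2-2q+1<0$, that is,
$$p<1-2\cos(3\pi/7)\approx0.55496.$$
The offending state is reached by idling from the initial state. It is one of the states for which [3] computes an index under the MAoII.

## VI. Numerical Results

The following values are evaluations of formulas in the appendices.

First, take $p=0.05$, $N=10^5$, $\rho=1$ and $100$ identical users per channel. By (6), serving the users cyclically with confirmation bursts gives an average AoII per user of at most $1059$. By (7), every blind policy, including both index policies of [3], gives at least $1819$.

Second, take $p=0.52$ and $\rho=1$, and let $N\to\infty$ and then $\omega\to0$. The function $K$ of Appendix E measures the loss from making the first poll at age $u\vartheta/r\approx2.39\,u\sqrt W$. For $0<u\le1.4$, it satisfies
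$$K(u\vartheta)/\vartheta^2\approx\min\{0.385(u-0.676)^2,\ 0.0135+0.5(u-1)^2\}.$$
The best age for the first poll is about $1.61\sqrt W$. A monitor that has missed it, and finds itself between ages $2.06\sqrt W$ and $2.39\sqrt W$, should idle and then start a burst. At twice the price, the best age becomes $2.28\sqrt W$, which lies inside this idle interval.

## VII. Conclusion

For symmetric sources with a one-slot delay, the delivered values tell the scheduler whether earlier updates worked. Under a rate constraint, this information is worth at most a factor of two in average AoII, and the bound is sharp. The same information destroys indexability for large alphabets under (5).

Our proof of Theorem 4 gives no explicit bound on $N$. We have not decided indexability for binary sources or outside (5).

## Appendix A: Proof of Lemma 1

Let $g=t-j$ be the sampling time of the last delivered packet. Nothing the monitor has seen depends on the source transitions after $g$. Given $\mathcal F_t$ and the source path up to $g$, the later path is therefore a copy of the chain started at $\hat X(t)$. This gives the error probability $e_j$.

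The law of this path is invariant under permutations of the states that fix $\hat X(t)$, and these permutations do not change $\Delta(t)$. Hence
$$\mathbb E[\Delta(t)\mid\mathcal F_t,\ X(t)=x]=\mu/e_j\quad\text{for every }x\ne\hat X(t),$$
while $\Delta(t)=0$ if $X(t)=\hat X(t)$. The three transitions now follow from (1) and $\Delta(t+1)=\Delta(t)Z(t+1)+Z(t+1)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** For $j\ge1$,
$$\Pr(A(t+1)>j)=\Pr(A(t)>j-1)-\rho\Pr(A(t)>j-1,\ d(t)=1).$$
The last probability is at most $\mathbb E\,d(t)$ and at most $\Pr(A(t)>j-1)$. By induction on $j$, the lower time average of $\Pr(A(t)>j)$ is at least $G_j$.

By Lemma 1, $\mathbb EZ(t)=q\sum_{j\ge0}\lambda^j\Pr(A(t)>j)$. Its lower time average is therefore at least $\epsilon$.

For $i\ge1$, the event $\Delta(t)=i$ implies $Z(t-i)=0$ and $Z(t-i+1)=1$. Thus (1) gives, for $t\ge k$,
$$\Pr(\Delta(t)\ge k)\ge\mathbb EZ(t)-q\sum_{i=1}^{k-1}\big(1-\mathbb EZ(t-i)\big).$$
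Averaging yields the bound $\epsilon-(k-1)q(1-\epsilon)$, as required. The argument is unchanged along a sequence of horizons, or in the presence of independent users. ∎

**Proposition 2.** If $\alpha=0$, then $\epsilon=1-1/N$, $\ell=1/r$, and the bound is an equality.

Let $\alpha>0$. The stationary law of the age is
$$u_j=\rho\alpha\quad(j\le n),\qquad u_j=\rho\alpha(1-\rho\delta)(1-\rho)^{j-n-1}\quad(j>n).$$
The polling rate is $\alpha$, and $\Pr(A>j-1,\ d=1)=\min\{\alpha,\Pr(A>j-1)\}$. Hence $\Pr(A>j)=G_j$ and $\sum_ju_je_j=\epsilon$.

For the stationary process, put $w_k=\Pr(\Delta\ge k)$, so that $w_1=\epsilon$. For $k\ge2$, define
$$R(j)=\mathbb E\Big[\prod_{t=0}^{k-2}(a-\lambda s(t))\,\Big|\,A(0)=j\Big].$$
The product equals $a^{k-1}(q/a)^S$, where $S$ counts the deliveries in these $k-1$ slots. The delivery probability is nondecreasing in the age. A larger initial age therefore makes the first delivery stochastically earlier, while the later gaps are independent with an unchanged law. So $S$ increases stochastically with $j$. Since $q\le a$, the function $R$ is nonincreasing.

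Let $\bar R=\sum_ju_jR(j)$. As $e_j$ is nondecreasing, (1) and Chebyshev's association inequality give
$$w_k=\sum_ju_je_jR(j)\le\epsilon\bar R.$$

By stationarity, $w_{k-1}-w_k$ is the probability that $Z(0)=0$ and $Z(1)=\dots=Z(k-1)=1$. On this event, the first transition has probability $q\ge(q/a)(a-\lambda s(0))$. Therefore
$$w_{k-1}-w_k\ge\frac qa\sum_ju_j(1-e_j)R(j)\ge\frac qa(1-\epsilon)\bar R\ge\frac{w_k}{a\ell}.$$
Thus $w_k\le w_{k-1}\,a\ell/(1+a\ell)$, and the claim follows by induction. ∎

## Appendix C: Proofs of Theorems 1 and 2

**Bounds in Theorem 1.** Let $c_k=f_m(k)-f_m(k-1)=\binom{k+m-2}{m-1}$. Then
$$\mathbb Ef_m(\Delta)=\sum_{k\ge1}c_k\Pr(\Delta\ge k),\qquad \sum_{k\ge1}c_kx^{k-1}=(1-x)^{-m}.$$
Under $\phi_\alpha$, time averages converge to stationary means, by regeneration and the uniform tail bound $a^k$. Proposition 2 then gives the upper bound.

Proposition 1 and Fatou's lemma give
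$$J_m^*(\alpha)\ge\frac\epsilon\ell\sum_{k\ge1}c_k(\ell-k+1)^+.$$
As a function of $\ell$, the sum is linear between consecutive integers. At an integer $\ell$ it equals $\sum_{k\le\ell}f_m(k)=f_{m+1}(\ell)$. Since $f_{m+1}$ is convex on $[0,\infty)$, the sum is always at least $f_{m+1}(\ell)\ge\ell(1+\ell)^m/(m+1)!$.

**Sharpness in both theorems.** Let $\rho=1$. Assign $n$ identical users to each channel, and serve them cyclically with one confirmation burst each. Every user is polled at rate $1/n$. A single user with budget $\alpha=1/n$ can imitate this schedule by simulating the lengths of the other bursts.

The gaps between the ends of a user's bursts are i.i.d. copies of a sum $Y$ of $n$ independent burst lengths. The AoII vanishes at each end. Hence the cost per user is at most
$$\frac{\mathbb Ef_{m+1}(Y-1)}{\mathbb EY}\sim\frac1{(m+1)!}\Big(\frac{n(1+p)}p\Big)^m\qquad(n\to\infty).\tag{6}$$
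This bound does not depend on $N$.

Under a blind policy, (1) and $\bar e\ge q$ give
$$\Pr(\Delta(t)\ge k)\ge qa^{k-1}\,\mathbb E(q/a)^S\qquad(t\ge k),$$
where $S$ counts the deliveries in the preceding $k-1$ slots. Averaged over time and users, $\mathbb ES$ is asymptotically at most $(k-1)/n$. By Jensen's inequality and summation against $c_k$, the cost per user is at least
$$q\big(1-a^{1-1/n}q^{1/n}\big)^{-m}.\tag{7}$$

As $N\to\infty$, (7) tends to a value at least $q\,(n/\ln(1/q))^m$. Letting $n\to\infty$, the ratio of (7) to (6) has lower limit at least
$$(m+1)!\;q\Big(\frac p{(1+p)\ln(1/q)}\Big)^m.$$
This tends to $(m+1)!$ as $p\to0$.

**Guarantee in Theorem 2.** Given a feasible policy, choose horizons along which every user's expected polling frequency converges. The limits $\alpha_i'$ sum to at most $M$. Proposition 1, summed as above, shows that the cost is at least $\frac12\sum_i\Psi_i(\alpha_i')$. Hence $\sum_i\Psi_i(\alpha_i)\le2J^*$. If all virtual requests were served, the cost would thus be at most $2J^*$.

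The number $S$ of virtual requests in a slot is a sum of independent Bernoulli variables with $\mathbb ES\le M$. The expected number left unserved is at most
$$\mathbb E(S-\mathbb ES)^+\le\tfrac12\sqrt{\operatorname{Var}S}\le\tfrac12\sqrt M.$$

Now delete one delivery, at time $u$, from an arbitrary delivery sequence. In (2), this raises $\sum_t\bar e(t)$ by at most $\lambda/(1-\lambda)\le1/r$. It also adds an input $\lambda\bar\mu(u)\le1/r$ to the recursion for $\bar\mu$. Each unit of input raises $\sum_t\bar\mu(t)$ by at most $\sum_{k\ge0}a^k=1/r$. A deletion therefore costs at most $2/r^2$. Deleting the unserved deliveries one at a time proves the bound.

Finally, $J^*\ge\sum_iq_i$ because $e_j\ge q$. This gives the statement for fixed classes. ∎

## Appendix D: Proof of Lemma 2

We use the standard vanishing-discount method. Write $o=(1,q)$, and let $V_\beta$ be the optimal $\beta$-discounted cost.

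Fix the initial age and a policy that maps past outcomes (no delivery, match, mismatch) to actions. By Lemma 1, the law of the outcomes does not depend on the initial $\mu$. After $t$ steps, the second coordinate of the state is affine in $\mu$, with a nonnegative slope of mean at most $a^t$. Taking the infimum over policies shows that $V_\beta(j,\cdot)$ is concave, nondecreasing and $1/r$-Lipschitz.

Put $\theta_\beta=(1-\beta)V_\beta(o)$ and $h_\beta=V_\beta-V_\beta(o)$. Never polling shows that $0\le\theta_\beta\le b_\infty$. The function $h_\beta$ is the discounted value for the running cost $\mu+Wd-\theta_\beta$, and $h_\beta(1,\cdot)\ge0$. Following an optimal policy up to the first delivery gives
$$h_\beta\ge-\sum_{i\ge1}(b_\infty-b_i)\ge-r^{-2}.$$

For an upper bound, poll until $o$ is reached. Any two consecutive polls lead to $o$ with probability at least $\rho^2p$, and $\mu$ grows by at most one per slot. Hence $h_\beta\le c(1+W+\mu)$.

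The Arzelà–Ascoli theorem and a diagonal argument give a sequence $\beta\uparrow1$ along which $(\theta_\beta,h_\beta)$ converges to a solution of (4) with the stated properties.

Under either action, the next value $\mu'$ satisfies $\mathbb E\mu'\le a\mu+1$ and $\mathbb E\mu'^2\le a\mu^2+2\mu+1$. So $\mu(t)$ is bounded in $L^2$ under every policy. Summing (4) along a trajectory now identifies its constant as the optimal average cost.

For uniqueness, let $\theta<b_\infty$, let $V$ and $V'$ be normalized solutions in the stated class, and use the minimizing actions for $V$. This policy never idles forever, since $V$ would then tend to $-\infty$ along the trajectory. Each poll leads to $o$ with probability at least $\rho/N$, so $o$ is visited infinitely often almost surely.

Along the trajectory, $V'-V$ is an $L^2$-bounded submartingale that vanishes infinitely often. It converges to $0$ in $L^1$, so $V'\le V$ at the initial state. Exchanging the two solutions gives equality. ∎

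## Appendix E: Proof of Theorem 3

Throughout, $r=q/(N-1)\to0$, and implied constants depend only on $p,\rho,\omega$. If a solution of $\dot x=1-x$ goes from $x$ to $y$ in time $t$, then
$$\int_0^t(x(u)-\vartheta)\,du=F_\vartheta(x)-F_\vartheta(y).\tag{8}$$

### 1) Two policies

Let $\vartheta=\vartheta_S(\omega)$, $y=y_\vartheta$ and $t_0=\ln\frac{1-qy}{1-y}$. Use the age threshold $\lceil t_0/r\rceil$. The gaps $T_k$ between deliveries are i.i.d. and exceed the threshold by a geometric variable whose law does not depend on $N$.

Replacing $\bar e$ by $1$ in the second recursion of (2) gives an upper bound on $r\bar\mu$. Its values $z_k$ at the successful polls satisfy
$$1-z_{k+1}=a^{T_k-1}(a-qz_k),$$
with $T_k$ independent of $z_k$. Their stationary mean therefore tends to $y$. A cycle contains $1/\rho$ polls on average. By (8), the resulting bound on its expected cost, multiplied by $r^2$, tends to
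$$\omega+\vartheta t_0+F_\vartheta(qy)-F_\vartheta(y)=\vartheta t_0.$$
Since $r\,\mathbb ET_k\to t_0$,
$$\limsup r\theta\le\limsup r\theta^{\rm bl}\le\vartheta_S(\omega)<1.\tag{9}$$

Next let $\rho=1$, $\vartheta=\vartheta_B(\omega)<1$ and $t_1=-\ln(1-\vartheta)$. Alternate $\lceil t_1/r\rceil$ idle slots with a confirmation burst. The scaled cycle cost tends to $\omega(1+1/p)+\vartheta t_1-F_\vartheta(\vartheta)=\vartheta t_1$. Hence
$$\limsup r\theta\le\vartheta_B(\omega)\qquad(\rho=1).\tag{10}$$

### 2) The blind lower bound

Let $\vartheta=\vartheta_S(\omega)$ and $\bar F(x)=F_\vartheta(\min\{x,\vartheta\})$. On $[0,1]$, its derivative is Lipschitz and takes values in $[0,1]$. Moreover,
$$\bar F'(x)(1-x)\ge\vartheta-x,\qquad \bar F(x)-\bar F(qx)\le\omega.$$

Under a blind policy, put $x(t)=r\bar\mu(t)\in[0,1]$. By (2), $x(t+1)\ge qx(t)$ if $s(t)=1$, and $x(t+1)-x(t)=r(\bar e(t+1)-x(t))$ otherwise. In both cases,
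$$\bar F(x(t+1))-\bar F(x(t))\ge r(\vartheta-x(t))-r(1-\bar e(t+1))-(\omega+r)s(t)-O(r^2).$$
Since $1-e_j\le1/N+p^j$, we have $\sum_{t\le T}(1-\bar e(t+1))=O\big(1+rT+\sum_{t\le T}s(t)\big)$.

Sum over $t$, divide by $rT$, and use $\mathbb Es(t)=\rho\,\mathbb Ed(t)$. This gives $(1+O(r))\,r\theta^{\rm bl}\ge\vartheta-O(r)$, which together with (9) proves part 1.

### 3) The limit of the Bellman equation

Define $H_N(x)=r^2V(1,q+x/r)$ for $x\ge0$. These functions are concave, nondecreasing and $1$-Lipschitz, and they vanish at $0$. Every sequence of alphabet sizes tending to infinity therefore has a subsequence along which $H_N\to H$ locally uniformly and $r\theta\to\vartheta\le\vartheta_S(\omega)$.

Fix such a subsequence, write $F=F_\vartheta$, and define on $[0,1)$
$$K(y)=\omega+H(qy)-F(y),\qquad C(x)=F(x)+\min_{x\le y<1}K(y).$$
The minimum exists because $K(y)\to\infty$ as $y\to1$. Let $\chi=(1-\rho)/(1-\rho q)\in[0,1)$.

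**Lemma 3.** *On $[0,1)$,*
$$\min\{C,\ \omega/p\}\le H\le\min\{C,\ \chi C+(1-\chi)\omega/p\}.\tag{11}$$

*Proof.* Fix $x\in[0,1)$. Starting from $(1,q+x/r)$, without deliveries, the value of $r\mu$ at age $n$ is
$$x_n=rb_n+a^{n-1}x=1-(1-x)\exp(-rn)+O(r),$$
uniformly in $n$. Put
$$Q_n=r\sum_{i\le n}(x_i-r\theta)+\omega+e_nH_N(qx_n/e_n),\qquad U_n=r\sum_{i<n}(x_i-r\theta)+r^2V(n,x_n/r).$$
Then $U_1=H_N(x)$, and (4) becomes
$$U_n=\min\{U_{n+1},\ \rho Q_n+(1-\rho)U_{n+1}\}.\tag{12}$$
Polling is the only optimal action if $Q_n<U_{n+1}$. Idling is the only one if $Q_n>U_{n+1}$.

By (9) and Lemma 2, there is $\eta>0$ such that, for large $N$, both $Q_n$ and $U_n$ lie between $\eta rn-O(1)$ and $O(1+rn)$. Hence there is a first $n^*$ with $U_{n^*}<U_{n^*+1}$. By (12),
$$Q_{n^*}\le U_{n^*}=H_N(x),\qquad\text{and so}\qquad rn^*=O(1).\tag{13}$$

Suppose that $rn\to t\in(0,\infty)$, and let $y=1-(1-x)\exp(-t)$. Then $e_n\to1$. Iterating (12) gives $U_j\le\sum_{i\ge0}\rho(1-\rho)^iQ_{n+i}$ for $j\le n$. By (8) and dominated convergence,
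$$Q_n\to F(x)+K(y),\qquad \limsup_N\,\max_{j\le n}U_j\le F(x)+K(y).\tag{14}$$

Suppose instead that $rn\to0$. Concavity and $e_n\ge q$ give $e_nH_N(qx_n/e_n)\ge qH_N(x_n)$, with equality for $n=1$. Hence
$$\liminf Q_n\ge\omega+qH(x)=\lim Q_1.\tag{15}$$

Equations (13)–(15) give $H\ge\min\{C,\omega+qH\}$, which implies the lower bound in (11).

Optimizing over $t$ in (14) gives $H(x)\le C(x)$ and $\limsup U_2\le C(x)$. Then (12) at $n=1$ gives $H\le\rho(\omega+qH)+(1-\rho)C$. Rearranging yields the remaining bound. ∎

Since $H(0)=0$, (11) forces $C(0)=0$, that is, $\min K=0$. In particular, $\vartheta>0$ and $C\ge F$.

**Lemma 4.** *If $K(y)=0$, then $C=F$ on $[0,y]$, and $y$ is of one of two types:*

- *(S) $F(qy)\le\omega/p$. Then $\vartheta=\vartheta_S(\omega)$ and $y=y_\vartheta$.*
- *(B) $F(qy)>\omega/p$. Then $\vartheta\ge\vartheta_B(\omega)$.*

*Proof.* The first assertion follows from $\min K=0$.

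In case (S), (11) gives $H(qy)=F(qy)$. Thus
$$\omega=F(y)-F(qy)\le\omega_S(\vartheta)\le\omega,$$
where the last step uses (9). Equality holds throughout.

In case (B), (11) gives $H(qy)\ge\omega/p$. Thus $\omega(1+1/p)\le F(y)\le F(\vartheta)$, that is, $\omega\le\omega_B(\vartheta)$. ∎

Consequently, for every $\rho$,
$$\liminf r\theta\ge\min\{\vartheta_S(\omega),\vartheta_B(\omega)\}.\tag{16}$$

### 4) Comparison of the two regimes

Let $g=-\ln(1-y_\vartheta)$ and $h=-\ln(1-qy_\vartheta)$, so that $g+h=-\ln(1-\vartheta)$. By the envelope theorem, $\omega_S'=g-h$ and $\omega_B'=\frac p{1+p}(g+h)$. Hence
$$(1+p)(\omega_S'-\omega_B')=g-(1+2p)h.$$
The function $h=-\ln(p+q\exp(-g))$ is strictly concave and bounded in $g$. As $\vartheta$ increases from $0$ to $1$, the ratio $h/g$ therefore decreases strictly from $q$ to $0$. Note that $(1+2p)q=1+p(1-2p)$.

If $p\ge1/2$, it follows that $\omega_S>\omega_B$ everywhere. If $p<1/2$, the difference $\omega_S-\omega_B$ starts at $0$, decreases, and then increases to $p^2/(1+p)>0$. It therefore changes sign exactly once. Together with (9), (10) and (16), this proves parts 2 and 3. ∎

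## Appendix F: Proof of Theorem 4

Define
$$D(\vartheta)=\omega_S(\vartheta)/p-F_\vartheta(qy_\vartheta).$$
Since $F_\vartheta(qy)\le q$ and $\omega_S(\vartheta)\to p$ as $\vartheta\to1$, the function $D$ is positive near $1$.

**Lemma 5.** *Under (5), there are $\vartheta_1$ and $z$ such that $D>0$ on $[\vartheta_1,1)$ and, with $F=F_{\vartheta_1}$, $y=y_{\vartheta_1}$ and $\omega_1=\omega_S(\vartheta_1)$,*
$$qz<y<z<1,\qquad F(qz)=\omega_1/p,\qquad \chi qF'(qz)<F'(z).$$

*Proof.* Suppose that $D$ has a zero, and let $\vartheta_0$ be the largest. At $\vartheta_0$, the point $z=y_{\vartheta_0}$ solves $F(qz)=\omega_S/p$ and satisfies $qF'(qz)=F'(z)>0$. Take $\vartheta_1$ slightly larger. By the implicit function theorem, the equation still has a nearby solution $z$, and $z>y$ because $D(\vartheta_1)>0$. The other inequalities hold by continuity, since $q<1$ and $\chi<1$.

Otherwise, $D>0$ everywhere. As $\vartheta\to0$, locally uniformly in $u$,
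$$\frac{F_\vartheta(\vartheta u)}{\vartheta^2}\to u-\frac{u^2}2,\qquad \frac{F_\vartheta'(\vartheta u)}\vartheta\to1-u,\qquad \frac{y_\vartheta}\vartheta\to\frac1{1+q},\qquad \frac{\omega_S(\vartheta)}{p\vartheta^2}\to\frac1{2(1+q)}.$$
Put $\xi=\sqrt{q/(1+q)}$. The equation $F_\vartheta(qz)=\omega_S(\vartheta)/p$ has a solution with
$$qz/\vartheta\to1-\xi<1-\xi^2=1/(1+q).$$
For small $\vartheta$ we thus have $qz<y_\vartheta$ and $z<1$. Also $z>y_\vartheta$, because $D>0$.

The derivative inequality holds for small $\vartheta$ if $\chi q\xi<1-(1-\xi)/q$, that is, if $p<\xi(1-\chi q^2)$. Since
$$1-\chi q^2=p\Big(1+\frac q{1-\rho q}\Big),$$
this is exactly (5). ∎

### 1) Choice of prices

Keep the notation of Lemma 5. The function
$$u\mapsto\chi F(qu)+(1-\chi)\omega_1/p-F(u)$$
equals $F(qz)-F(z)$ at $u=z$ and has a negative derivative there. We can therefore choose $z^+\in(z,1)$ with $qz^+<y$, and a nonempty open interval $I\subset(y,z)$, such that
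$$\chi F(qz^+)+(1-\chi)\omega_1/p-F(z^+)<F(qv)-F(v)\quad\text{for all }v\in I.\tag{17}$$

Next choose a finite grid $\vartheta_1<\dots<\vartheta_L<1$, with $\omega_l=\omega_S(\vartheta_l)$, such that

- (i) $\omega_L>pq$;
- (ii) $\omega_{l+1}-\omega_l<pD(\vartheta_{l+1})$ for all $l<L$;
- (iii) $y_{\vartheta_l}\in I$ for some $l>1$.

This is possible because $D$ has a positive minimum on $[\vartheta_1,\vartheta_L]$, and $y_\vartheta$ increases continuously to $1$.

Suppose that the theorem fails for infinitely many $N$. Pass to a subsequence of these along which the limits of Appendix E exist at all the prices $W_l=\rho\omega_l/r^2$. Denote the limiting functions by $F_l$ and $K_l$.

Let $n_l$ be the index $n^*$ of (13) for $x=0$ and price $W_l$. Polling is the only optimal action at $(n_l,b_{n_l})$ under $W_l$. Along a further subsequence, each $rn_l$ converges. By (13) and (15), the limit is positive. By (13) and (14), $v_l=\lim rb_{n_l}$ is a zero of $K_l$.

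### 2) A descent at a lower price

We claim that there are indices $k<l$ and a point $v^+\in(v_l,1)$ such that
$$K_k(v_l)>K_k(v^+).\tag{18}$$

*Case 1: some $v_k$ is of type (B).* By (i), $v_L$ is of type (S). So we may choose $k$ with $v_k$ of type (B) and $v_l$ of type (S), where $l=k+1$. By Lemma 4, $v_l=y_{\vartheta_l}$.

The function $F_\vartheta$ is nondecreasing in $\vartheta$, so (9) gives $F_k\le F_{\vartheta_l}$. By (ii), for every $u\le v_l$,
$$F_k(qu)\le F_{\vartheta_l}(qv_l)=\omega_l/p-D(\vartheta_l)<\omega_k/p.$$
As $v_k$ is of type (B), it follows that $v_k>v_l$.

If $v_l$ were a zero of $K_k$, the same inequality would make it a zero of type (S). It would then equal $y_{\vartheta_k}$, which is smaller than $v_l$. Hence $K_k(v_l)>0=K_k(v_k)$, and (18) holds with $v^+=v_k$.

*Case 2: every $v_k$ is of type (S).* Then $F_1=F$ and $v_1=y$. By (iii), $v_l\in I$ for some $l>1$. At price $W_1$, Lemma 4 gives $C=F$ on $[0,y]$, an interval containing $qv_l$ and $qz^+$. Also $F(qv_l)\le F(qz)=\omega_1/p$. Thus (11) gives
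$$K_1(v_l)=\omega_1+F(qv_l)-F(v_l),$$
$$K_1(z^+)\le\omega_1+\chi F(qz^+)+(1-\chi)\omega_1/p-F(z^+).$$
By (17), inequality (18) holds with $k=1$ and $v^+=z^+$.

### 3) The reversal

Take $j=n_l$. At the lower price $W_k$, with $x=0$, equations (14) and (18) give
$$\lim Q_j=K_k(v_l)>K_k(v^+)\ge\limsup U_{j+1}.$$
By (12), for large $N$ in the subsequence, idling is the only optimal action at $(j,b_j)$ under $W_k$. Under $W_l>W_k$, polling is the only optimal action at the same state. This contradicts the choice of the subsequence and proves the theorem. ∎
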